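# Adaptive estimation of a regression function with dependent noise: the exact mixing threshold

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how much dependence in the errors is compatible with adaptive estimation of a regression function under quadratic risk. The errors have a bounded covariance operator, so the minimax rates are those of the independent case, and their strong mixing coefficients are $O(k^{-a})$. We prove that one estimator can attain these rates for every Sobolev smoothness $\beta\ge\beta_0>1/2$ if and only if $a\ge\max(1,1/\beta_0)$. In that case an explicit shrinkage procedure satisfies a sharp oracle inequality and attains the Pinsker constant. It needs only two moments, no stationarity and no knowledge of the covariance, and it also covers all spherically symmetric errors with finite variance. Below the threshold we find the optimal trade-off between the rates on different classes. The lower bounds hold for a single known stationary process, which is uncorrelated and has all exponential moments.

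**Keywords** Adaptive estimation · Model selection · Oracle inequality · Pinsker constant · Strong mixing · Spherically symmetric distribution

## 1 Introduction

We observe
$$Y_i=S(i/n)+\xi_i,\qquad 1\le i\le n, \tag{1}$$
where $S$ is an unknown function and $\xi=(\xi_1,\dots,\xi_n)'$ is a vector of dependent errors. A function is identified with the vector of its values at the points $i/n$. We write $(\cdot,\cdot)$ and $|\cdot|$ for the Euclidean inner product and norm, and measure the loss by $\|t\|_n^2=|t|^2/n$.

The risk of a linear estimator depends on centered errors only through their covariance. Hence, if the covariance operator is bounded and the smoothness $\beta$ of $S$ is known, the usual rate $n^{-2\beta/(2\beta+1)}$ is attained under any form of dependence. When $\beta$ is unknown, the amount of smoothing must be chosen from the data, and this argument no longer applies.

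Fourdrinier and Pergamenshchikov (2007) extended the model selection method of Barron et al. (1999) to spherically symmetric errors, which are uncorrelated but in general dependent, and to shrinkage estimators. Under an exponential tail bound with known constants, they obtained an oracle inequality with leading constant 3 and the usual rates for all $\beta>1$. Their work raises the question of which dependence, beyond that seen in the covariance, adaptation can tolerate.

Several sufficient conditions are known. Baraud et al. (2001) treat absolutely regular errors with more than two moments. Konev and Pergamenshchikov (2012) obtain the Pinsker constant for semimartingale noise by adding fourth order conditions to the covariance bound, and Pchelintsev et al. (2017) combine this approach with shrinkage. Penalties for short and long range dependence are studied by Caron et al. (2021) and Caron Parte et al. (2026). For densities and random designs, see Lerasle (2011) and Asin and Johannes (2016). To our knowledge, no necessary and sufficient condition has been given for the model (1).

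We give one on the scale of strong mixing rates $\alpha(k)=O(k^{-a})$. Adaptation to all $\beta\ge\beta_0>1/2$ is possible if and only if
$$a\ge\max(1,\,1/\beta_0). \tag{2}$$
For the range $\beta>1$ of Fourdrinier and Pergamenshchikov, the critical rate is therefore $\alpha(k)=O(1/k)$. Under (2), even the exact minimax constant is attained with two moments. When (2) fails, a power of $n$ is lost, although the errors may be uncorrelated and light tailed, with a known law. We determine the exponent of this loss.

Our procedure uses weakly geometric blocks (Efroimovich and Pinsker 1984; Cavalier and Tsybakov 2001), hold-out linear aggregation (Nemirovski 2000) and validation with gaps (Chu and Marron 1991). The new points are that all gap lengths are used, with a limit on the influence of each, and that quadratic forms in strongly mixing variables are controlled with two moments through their binary digits. The lower bound is a constrained risk argument in the spirit of Lepskii (1990) and Brown and Low (1996). It uses a noise that occasionally imitates a smooth signal, and the spline frames of Ron and Shen (1997) serve to make this noise exactly white.

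Section 2 presents the procedure and its oracle inequality. Sections 3 and 4 give the upper bounds above and below the threshold. Section 5 gives the lower bound, and Sect. 6 the characterization (2). Conclusions are in Sect. 7, and auxiliary results in Sect. 8.

## 2 Multiscale validation method

For two $\sigma$-fields, let $\alpha(\mathcal A,\mathcal B)$ be the supremum of $|\mathbf P(E\cap F)-\mathbf P(E)\mathbf P(F)|$ over $E\in\mathcal A$ and $F\in\mathcal B$. Put
$$\alpha(k)=\max_i\ \alpha\big(\sigma(\xi_1,\dots,\xi_i),\,\sigma(\xi_{i+k},\dots,\xi_n)\big).$$
Given $a\in[0,2]$, $A\ge0$ and $\sigma>0$, let $\mathcal Q_n$ be the class of laws of $\xi$ satisfying the following two conditions.

$\mathcal H_1$) *$\mathbf E\xi=0$ and $\mathbf E(v,\xi)^2\le\sigma^2|v|^2$ for all $v\in\mathbb R^n$.*

$\mathcal H_2$) *Either $\alpha(k)\le Ak^{-a}$ for all $k\ge1$, or $\xi$ is spherically symmetric.*

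Faster mixing is covered by $a=2$. The procedure will not use $A$ or $\sigma$.

Let $e_1=1$, $e_{2i}(x)=\sqrt2\cos(2\pi ix)$ and $e_{2i+1}(x)=\sqrt2\sin(2\pi ix)$. The vectors $\phi_k=e_k/|e_k|$, $k\le n$, form an orthonormal basis of $\mathbb R^n$, and $|e_k|=\sqrt n$ for $k<n$. Let $\mathcal D_k$ be the span of $\phi_1,\dots,\phi_k$.

Set $h=\max(20,\lceil\log_2n\rceil)$ and choose an integer $d\ge1$ with $2dh^3\le n$. Let $k_j=2^jd$, and let $J$ be the largest integer with $k_Jh^3\le n$. Thus $1\le J\le h$. Denote by $P_j$ the orthogonal projection onto $\mathcal D_{k_j}$. The estimator is built in three steps.

*Splitting.* For $1\le j\le J$, put $g_j=\lfloor n/(h^3k_j)\rfloor$. Cut $\{1,\dots,n\}$ into consecutive cells with lengths in $[h^2g_j,2h^2g_j)$. The last $3g_j$ points of a cell form a gap, a *validation segment* and another gap, each of length $g_j$. The rest of the cell is its *training segment*.

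Let $\Pi_j$ and $\tilde\Pi_j$ be the orthogonal projections onto the spans of the indicators of the training segments and of the validation segments, respectively. The least squares fits to the two sets of segment means are given by the operators
$$T_j=(P_j\Pi_jP_j)^{-1}P_j\Pi_j,\qquad \tilde T_j=(P_j\tilde\Pi_jP_j)^{-1}P_j\tilde\Pi_j,$$
with inverses taken on $\mathcal D_{k_j}$. By Lemma 1 in Sect. 8.1, they are well defined, they equal the identity on $\mathcal D_{k_j}$, and in operator norm
$$\|T_j-P_j\|\le14/h,\qquad \|\tilde T_j\|\le3h. \tag{3}$$

*Shrinkage.* Let $l_1=1$ and $l_{m+1}=\lfloor(1+1/h)l_m\rfloor+1$. The intervals $[l_m,l_{m+1})$ divide $\{1,\dots,n\}$ into at most $2h^2$ blocks $B$. Write $t_B$ for the projection of $t$ onto the span of $(\phi_k)_{k\in B}$. Put $S_0^*=P_0Y$ and, for $j\ge1$,
$$S_j^*=\sum_B\frac{(X_B,\tilde X_B)}{|X_B|^2+\#B/h}\,X_B,\qquad X=T_jY,\quad \tilde X=\tilde T_jY. \tag{4}$$
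This is a blockwise estimator of James–Stein type whose factors are chosen by validation.

*Combination.* Define radii by
$$\rho_j^2=h^{10}\,d\,n^ak_j^{-1-a}\quad(0\le j<J),\qquad \rho_J=0. \tag{5}$$
Start from $Z_J=S_J^*$. For $j=J-1,\dots,0$, let $Z_j$ be the point nearest to $Z_{j+1}$ in the closed Euclidean ball with center $S_j^*$ and radius $\rho_j$. Our estimator is $S^*=Z_0$.

We compare $S^*$ with the linear estimators
$$\hat S_\lambda=\sum_{k\le n}\lambda_k(Y,\phi_k)\phi_k,\qquad 1\ge\lambda_1\ge\dots\ge\lambda_n\ge0.$$
These include the least squares estimators on all the models $\mathcal D_k$ and the Pinsker filters. Put
$$\Delta(S)=\max_{0\le j\le J}\big(4h\,|S-P_jS|-\rho_j/h\big)_+ .$$

**Theorem 1** *There is an absolute constant $C$ such that, under $\mathcal H_1$)–$\mathcal H_2$), for all $S\in\mathbb R^n$ and all $\lambda$ as above,*
$$\big(\mathbf E_S|S^*-S|^2\big)^{1/2}\le\Big(1+\frac2h\Big)\big(\mathbf E_S|\hat S_\lambda-S|^2\big)^{1/2}+C\Big(\frac{(1+\sigma^2)|\lambda|^2}{h}+\Delta(S)^2+(1+A+\sigma^4)h^{20}d\Big)^{1/2}. \tag{6}$$

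*Remark 1* Up to logarithms, the validation at level $j$ fails with probability at most $k_j^{1+a}n^{-a}$. The radii (5) keep the expected cost of these failures at order $d$, again up to logarithms. The term $\Delta(S)$ is the bias caused by this restriction. It is negligible for smooth $S$, and Sect. 5 shows that it cannot be omitted in general.

*Proof of Theorem 1* Let $\bar\lambda_k=\lambda_{l_m}$ for $l_m\le k<l_{m+1}$, and define the operator $\Lambda$ by $\Lambda\phi_k=\bar\lambda_k\phi_k$. Then $\lambda_k\le\bar\lambda_k\le1$. For every $u>0$,
$$\#\{k:\bar\lambda_k^2>u\}\le(1+1/h)\,\#\{k:\lambda_k^2>u\},$$
and integration gives $|\bar\lambda|^2\le(1+1/h)|\lambda|^2$. Replacing $\lambda$ by $\bar\lambda$ does not increase the bias, so
$$\mathbf E_S|\Lambda Y-S|^2\le\mathbf E_S|\hat S_\lambda-S|^2+\sigma^2|\lambda|^2/h. \tag{7}$$

We first bound the error at a fixed level $j\ge1$. Put $\theta=P_jS$ and
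$$\Phi_j=\sum_B\frac{(X_B,\tilde T_j\xi)^2}{|X_B|^2+\#B/h}. \tag{8}$$
Consider the quadratic function $u\mapsto|uX_B-\theta_B|^2+u^2\#B/h$. Its value at the factor in (4) exceeds its minimum by
$$\frac{(X_B,\tilde X_B-\theta_B)^2}{|X_B|^2+\#B/h}.$$
Bound the minimum by the value at $u=\bar\lambda_k$, $k\in B$, and sum over the blocks. Since $\tilde X-\theta=\tilde T_j(S-\theta)+\tilde T_j\xi$, the Cauchy–Schwarz inequality and (3) give
$$|S_j^*-\theta|\le|\Lambda X-\theta|+|\bar\lambda|/\sqrt h+3h|S-\theta|+\Phi_j^{1/2}.$$
Moreover,
$$\Lambda X-\theta=P_j(\Lambda Y-S)+\Lambda(T_j-P_j)(S-\theta)+\Lambda(T_j-P_j)\xi.$$
Consequently
$$|S_j^*-S|\le|\Lambda Y-S|+|\bar\lambda|/\sqrt h+|\Lambda(T_j-P_j)\xi|+\Phi_j^{1/2}+4h|S-P_jS|. \tag{9}$$

Lemma 3 in Sect. 8.3 provides events $\Omega_1,\dots,\Omega_J$ such that
$$\mathbf P(\Omega_j^c)\le CAh^9k_j^{1+a}n^{-a}+n^{-3},\qquad \mathbf E_S\mathbf 1_{\Omega_j}\Phi_j\le Ch^9(\sigma^2+\sigma^4). \tag{10}$$
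Let $\Omega_0$ be the whole space, and set
$$V=|\Lambda Y-S|+\frac{|\bar\lambda|}{\sqrt h}+|P_0\xi|+\Delta(S)+\max_{j\ge1}|\Lambda(T_j-P_j)\xi|+\max_{j\ge1}\mathbf 1_{\Omega_j}\Phi_j^{1/2}.$$
By (9) and the inequality $|S_0^*-S|\le|P_0\xi|+|S-P_0S|$,
$$|S_j^*-S|\le V+\rho_j/h\quad\text{on }\Omega_j,\qquad 0\le j\le J. \tag{11}$$

We next follow the combination step. Put $V_1=V/(1-1/h)$. We claim that, for $j<J$,
$$|Z_j-S|\le\max\big(|Z_{j+1}-S|,\,V_1\big)\quad\text{on }\Omega_j. \tag{12}$$
If $|S_j^*-S|\le\rho_j$, the ball contains $S$, so projecting onto it does not increase the distance to $S$. Otherwise (11) gives $|S_j^*-S|\le V_1$, and (12) follows because $Z_j$ lies on the segment joining $S_j^*$ and $Z_{j+1}$.

If all the $\Omega_j$ occur, then $|Z_J-S|\le V$, and (12) yields $|S^*-S|\le V_1$. Otherwise let $\tau\ge1$ be the smallest index for which $\Omega_\tau$ fails. Then (11) gives $|Z_{\tau-1}-S|\le V+2\rho_{\tau-1}$, and (12) applies to the remaining steps. In both cases
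$$|S^*-S|\le(1+2/h)V+2\max_{1\le j\le J}\rho_{j-1}\mathbf 1_{\Omega_j^c}. \tag{13}$$

It remains to take expectations. By $\mathcal H_1$) and (3),
$$\mathbf E|P_0\xi|^2\le\sigma^2d,\qquad \sum_{j=1}^J\mathbf E|\Lambda(T_j-P_j)\xi|^2\le J\sigma^2|\bar\lambda|^2(14/h)^2\le C\sigma^2|\lambda|^2/h.$$
By (5) and (10),
$$\sum_{j=1}^J\mathbf E_S\mathbf 1_{\Omega_j}\Phi_j\le Ch^{10}(\sigma^2+\sigma^4),\qquad \sum_{j=1}^J\rho_{j-1}^2\mathbf P(\Omega_j^c)\le C(1+A)h^{20}d.$$
Minkowski's inequality in (13), together with (7), now gives (6). □

## 3 Efficient estimation above the threshold

For $\beta>1/2$, $r>0$ and $S=\sum_ks_ke_k$, consider the classes
$$W_{\beta,r}=\Big\{S:\sum_kk^{2\beta}s_k^2\le r^2\Big\}\ \subset\ \Theta_{\beta,r}=\Big\{S:\sup_{l\ge1}l^{2\beta}\sum_{k\ge l}s_k^2\le r^2\Big\}.$$
The first is a Sobolev ball, and the second is the class used by Fourdrinier and Pergamenshchikov (2007). By Lemma 4 in Sect. 8.4,
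$$|S-P_jS|^2\le C_\beta r^2\,n\,k_j^{-2\beta},\qquad S\in\Theta_{\beta,r}. \tag{14}$$
The maximal risk of an estimator $\tilde S$ on a class $\Theta$ is
$$\mathcal R_n(\tilde S,\Theta)=\sup_{Q\in\mathcal Q_n}\ \sup_{S\in\Theta}\ \mathbf E_S\|\tilde S-S\|_n^2.$$

We use the theorem of Pinsker (1980) in the following form. If the $s_k$ are observed with independent $\mathcal N(0,\sigma^2/n)$ errors, the minimax quadratic risk on $W_{\beta,r}$ is $(\kappa+o(1))\,n^{-2\beta/(2\beta+1)}$, where
$$\kappa=\big((2\beta+1)r^2\big)^{1/(2\beta+1)}\Big(\frac{\beta\sigma^2}{\beta+1}\Big)^{2\beta/(2\beta+1)}.$$

**Theorem 2** *Let $a\in[1,2]$ and $d=1$. For all $A\ge0$, $\sigma>0$, $r>0$ and all $\beta>1/2$ with $a\beta\ge1$, we have $\mathcal R_n(S^*,\Theta_{\beta,r})=O(n^{-2\beta/(2\beta+1)})$ and*
$$\lim_{n\to\infty}n^{2\beta/(2\beta+1)}\mathcal R_n(S^*,W_{\beta,r})=\lim_{n\to\infty}n^{2\beta/(2\beta+1)}\inf_{\tilde S}\mathcal R_n(\tilde S,W_{\beta,r})=\kappa.$$

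*Proof* Put $m_n=n^{1/(2\beta+1)}$. Constants may now depend on $\beta$ and $r$. We first show that
$$\sup_{S\in\Theta_{\beta,r}}\Delta(S)^2=o(m_n). \tag{15}$$
If $k_j\ge h^2m_n$, then (14) gives $h^2|S-P_jS|^2\le Ch^{2-4\beta}m_n=o(m_n)$. For large $n$ this case includes $j=J$.

Suppose that $k_j<h^2m_n$. Since $1+a-2\beta<2$,
$$\frac{(4h|S-P_jS|)^2}{(\rho_j/h)^2}\le Ch^{-6}n^{1-a}k_j^{1+a-2\beta}\le Ch^{-2}\max\big(n^{1-a},\,n^{(2-2a\beta)/(2\beta+1)}\big)\le Ch^{-2}.$$
These levels do not contribute to $\Delta(S)$ for large $n$, which proves (15).

Hence the last term of (6) is $o(\sqrt{m_n})$ whenever $|\lambda|^2=O(m_n)$. The choice $\lambda_k=\mathbf 1_{\{k\le m_n\}}$ and Lemma 4 give the rate on $\Theta_{\beta,r}$.

For $S\in W_{\beta,r}$, take $\lambda_k=(1-(k/m)^\beta)_+$ with $m=\mu m_n$. Split $S$ into its terms with $k<n$ and a remainder, which is bounded by Lemma 4. This gives
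$$|\mathbf E_S\hat S_\lambda-S|\le\sqrt n\,rm^{-\beta}+Cn^{1/2-\beta}.$$
The variance term is at most $\sigma^2|\lambda|^2\le\sigma^2m\int_0^1(1-x^\beta)^2dx$. Therefore
$$\mathbf E_S|\hat S_\lambda-S|^2\le\Big(r^2\mu^{-2\beta}+\frac{2\beta^2\sigma^2\mu}{(\beta+1)(2\beta+1)}+o(1)\Big)m_n.$$
The minimum over $\mu>0$ of the sum of the first two terms is $\kappa$. This proves the upper bound.

The class $\mathcal Q_n$ contains $\mathcal N(0,\sigma^2I)$. For this noise and for $S$ in the span of $e_1,\dots,e_{n-1}$, the model (1) is Pinsker's model restricted to $k<n$. The restriction lowers the minimax risk by at most $r^2n^{-2\beta}$, and the lower bound follows. □

*Remark 2* With $a=2$ and $d=1$, one procedure is efficient for all $\beta>1/2$. This includes every spherically symmetric noise with finite variance, such as the multivariate Student law with more than two degrees of freedom, which an exponential tail condition excludes.

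*Remark 3* The leading term of (6) is the actual risk of $\hat S_\lambda$, and the Pinsker filter vanishes beyond $k=\sqrt n$ for large $n$. For a given noise, the upper bound therefore holds with $\sigma^2$ replaced in $\kappa$ by $\limsup_n\max_{k\le\sqrt n}\mathbf E(\phi_k,\xi)^2$. For a stationary noise with continuous spectral density, this is the long run variance.

## 4 Estimation below the threshold

Now let $a\in[0,2]$ be arbitrary. We allow a risk of order $n^{f-1}$ at $S=0$, where $0<f<1$, and ask which rates can then be attained. For $\beta>1/2$ define
$$G(x)=1-a+(1+a-2\beta)x,\qquad \mathcal X=\Big\{x:\ f<x<\frac1{2\beta+1},\ \ G(x)>f\Big\}. \tag{16}$$
Let $x_*=x_*(a,f,\beta)$ be the infimum of $\mathcal X$, with $x_*=1/(2\beta+1)$ if $\mathcal X$ is empty. The next two theorems show that $n^{x_*}$ is the number of coefficients that can effectively be estimated.

**Theorem 3** *Let $d=\lceil n^f\rceil$. Then $\mathcal R_n(S^*,\{0\})=O(h^{20}n^{f-1})$ and, for all $\beta>1/2$ and $r>0$,*
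$$\mathcal R_n(S^*,\Theta_{\beta,r})=O\big(h^{20}n^{f-1}+h^2n^{-2\beta x_*}\big).$$

*Proof* The first assertion is (6) with $S=0$ and $\lambda=0$.

For the second, consider a level $j$ whose term in $\Delta(S)$ is positive, and write $k_j=n^x$, so that $x\ge f$. We claim that $x\ge x_*$ for large $n$. This is clear if $x\ge1/(2\beta+1)$, which covers $j=J$. Otherwise (5) and (14) give $n^{G(x)}\ge ch^6d>n^f$ for large $n$. Thus $x$ lies in the closure of $\mathcal X$, and the claim follows.

By (14), $\Delta(S)^2\le Ch^2n^{1-2\beta x_*}$. Apply (6) with $\lambda_k=\mathbf 1_{\{k\le m_n\}}$, and note that $m_n\le n^{1-2\beta x_*}$. □

## 5 Lower bound

The absolute regularity coefficient at lag $k$ of a stationary process is the total variation distance between the joint law of $((\xi_i)_{i\le0},(\xi_i)_{i\ge k})$ and the product of the two marginal laws. It is at least $\alpha(k)$.

**Theorem 4** *For every $a\in[0,2]$ there is a strictly stationary process $(\xi_i)_{i\in\mathbb Z}$ with the following properties.*

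(i) *The $\xi_i$ are centered and uncorrelated with variance one, and $\mathbf Ee^{u\xi_0}<\infty$ for all real $u$.*

(ii) *The absolute regularity coefficient at lag $k$ is at most $k^{-a}$.*

(iii) *Let $0<f<1$, and let $\tilde S_n$ be any estimators in the model (1) such that $\mathbf E_0\|\tilde S_n\|_n^2\le n^{f-1+o(1)}$. Then, for all $\beta>1/2$ and $r>0$,*
$$\sup_{S\in W_{\beta,r}}\mathbf E_S\|\tilde S_n-S\|_n^2\ge n^{-2\beta x_*-o(1)}.$$

*Proof* We begin with the construction. For $\ell=1,2,4,\dots$, let $u_\ell$ be the uniform probability on $\{0,\dots,\ell-1\}$. Denote by $\delta_i$ the unit mass at $i$. For integers $0\le m<K$, define the sequences
$$\psi_{K,\ell}=u_\ell^{*K},\qquad \chi_{K,\ell,m}=u_\ell^{*K}*\Big(\frac{\delta_0+\delta_\ell}2\Big)^{*m}*\frac{\delta_0-\delta_\ell}2.$$
They are bounded in absolute value by $1/\ell$, and supported in $[0,K\ell)$ and $[0,2K\ell)$ respectively. The Fourier transforms satisfy $|\hat u_{2\ell}(\omega)|^2=|\hat u_\ell(\omega)|^2\cos^2(\ell\omega/2)$. Hence
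$$\sum_{m<K}|\hat\chi_{K,\ell,m}|^2=|\hat u_\ell|^{2K}-|\hat u_{2\ell}|^{2K}.$$
Summing over the powers of two $\ell$ below a power of two $L$, we obtain
$$|\hat\psi_{K,L}|^2+\sum_{\ell<L}\sum_{m<K}|\hat\chi_{K,\ell,m}|^2=1. \tag{17}$$

For each triple of integers $(K,p,q)$ with $K\ge1$ and $0\le q\le p$, set
$$L=2^p,\qquad H=2^q,\qquad w=10^{-2}K^{-6}(p+1)^{-4},\qquad \gamma=w\min(1,H^2L^{-1-a}).$$
Attach to this triple the following sequences $F$, each with a scale and an intensity $\nu_F$:

- $F=H\psi_{K,L}$, with scale $L$ and intensity $\gamma/H^2$;
- $F=\ell\chi_{K,\ell,m}$ for $\ell<L$ and $m<K$, with scale $\ell$ and intensity $\gamma/\ell^2$.

Each $F$ is bounded by one. If its scale is $\ell$, then
$$\nu_F\le w\,\ell^{-1-a}. \tag{18}$$
For $\ell=L$ this follows from the definition of $\gamma$. For $\ell<L$, use $\gamma\le w$ when $a\le1$, and $\gamma\le wL^{1-a}$ when $a>1$.

The sum $\gamma_*$ of the $\gamma$ over all triples is less than $1/2$. Define
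$$\xi_i=\sqrt{1-\gamma_*}\,\eta_i+\sum_{(K,p,q)}\ \sum_F\ \sum_{t\in\mathbb Z}\varepsilon_{F,t}\,F(i-t).$$
Here the $\eta_i$ are standard normal, and $\varepsilon_{F,t}$ equals $1$ or $-1$ with probability $\nu_F/2$ each and $0$ otherwise. All these variables are independent, with separate copies for different triples. The series converges in $L^2$ and almost surely, and the process is strictly stationary.

*Property (i).* By (17), $\sum_F\nu_F|\hat F|^2=\gamma$ for each triple. Each triple therefore contributes an uncorrelated sequence of variance $\gamma$. For $|y|\le1$,
$$\mathbf Ee^{uy\varepsilon_{F,t}}\le\exp\{\nu_Fy^2(\cosh u-1)\},$$
so the Laplace transform of the series is at most $\exp\{\gamma_*(\cosh u-1)\}$.

*Property (ii).* Call a pair $(F,t)$ crossing if the support of $F(\cdot-t)$ meets both $(-\infty,0]$ and $[k,\infty)$. At scale $\ell$ this requires $2K\ell>k$, and it holds for at most $2K\ell$ values of $t$. A triple has $p+1$ scales and at most $K$ sequences at each scale. By (18), the probability that some crossing pair has $\varepsilon_{F,t}\ne0$ is at most
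$$\sum_{(K,p,q)}2K^2(p+1)\,w\,(2K/k)^a\le0.08\,(\pi^2/6)^2k^{-a}\le k^{-a}/4.$$
Deleting the crossing terms makes the past and the future independent. It changes their joint law, and each marginal law, by at most $k^{-a}/4$ in total variation. This proves (ii).

*Property (iii).* Fix a triple with $KL\le n/2$. Write $F=H\psi_{K,L}$, $\nu=\gamma/H^2$ and $\varepsilon_t=\varepsilon_{F,t}$. The entries of $F$ sum to $H$, so $|F|^2\ge H^2/(KL)$. For $1\le t\le\lceil n/2\rceil$, the vector $F_t=F(\cdot-t)$ is supported in $I_t=\{t,\dots,t+KL-1\}\subset\{1,\dots,n\}$. Consider the events
$$E_t=\{\varepsilon_t=1,\ \varepsilon_s=0\text{ for }0<|s-t|<KL\},\qquad E_t^\circ=\{\varepsilon_s=0\text{ for }|s-t|<KL\}.$$
By (18), $\mathbf P(E_t^\circ)\ge1-2Kw\ge1/2$. Also $\mathbf P(E_t)\ge(\nu/2)\mathbf P(E_t^\circ)$. The law of $\xi$ given $E_t$ equals the law of $F_t+\xi$ given $E_t^\circ$, and the intervals $I_t$ for which $E_t$ occurs are disjoint. Therefore
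$$\mathbf E_0|\tilde S_n|^2\ge\sum_t\mathbf E_0\mathbf 1_{E_t}|\tilde S_n\mathbf 1_{I_t}|^2\ge\frac\nu2\sum_t\mathbf E_{F_t}\mathbf 1_{E_t^\circ}|\tilde S_n\mathbf 1_{I_t}|^2\ge\frac\nu2\sum_t\Big(\frac{|F|^2}4-\mathbf E_{F_t}|\tilde S_n-F_t|^2\Big).$$
The last step uses $|\tilde S_n\mathbf 1_{I_t}|^2\ge|F|^2/2-|\tilde S_n-F_t|^2$. It follows that
$$\text{either}\quad\max_t\mathbf E_{F_t}|\tilde S_n-F_t|^2\ge\frac{H^2}{8KL}\quad\text{or}\quad\mathbf E_0|\tilde S_n|^2\ge\frac{\gamma n}{32KL}. \tag{19}$$

We now check when $F_t$ is the vector of values of a function in $W_{\beta,r}$. Take $K=\lceil\beta\rceil+1$, and let $\sum_{k\le n}s_ke_k$ interpolate $F_t$. From $|\hat u_L(\omega)|\le\min(1,1/|L\sin(\omega/2)|)$ we get
$$|s_k|\le\frac{\sqrt2H}n\min\Big(1,\frac{2n}{Lk}\Big)^K,\qquad \sum_kk^{2\beta}s_k^2\le C_\beta\,\frac{H^2}{n^2}\Big(\frac nL\Big)^{2\beta+1}. \tag{20}$$

Let $x\in\mathcal X$. Choose $L$ to be the largest power of two not exceeding $n^{1-x}$. Choose $H$ to be the largest power of two for which the last bound in (20) is at most $r^2$. Then $H^2\asymp n^{2-(2\beta+1)x}$. Since $0<x<1/(2\beta+1)$ and $\beta>1/2$, we have $1\le H\le L$ and $KL\le n/2$ for large $n$. Moreover,
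$$H^2/L\asymp n^{1-2\beta x},\qquad \gamma n/L\asymp(\log n)^{-4}\,n^{\min(x,G(x))}.$$
As $\min(x,G(x))>f$, the assumption on $\tilde S_n$ excludes the second alternative in (19) for large $n$. Hence
$$\sup_{S\in W_{\beta,r}}\mathbf E_S\|\tilde S_n-S\|_n^2\ge c\,n^{-2\beta x}.$$
Letting $x$ decrease to $x_*$ proves (iii) when $\mathcal X$ is not empty.

If $\mathcal X$ is empty, reveal all the $\varepsilon_{F,t}$ to the statistician. What remains is Gaussian white noise with variance at least $1/2$, and the lower bound in the proof of Theorem 2 applies. □

## 6 The threshold for adaptation

Fix $a\in[0,2]$, $A\ge1$, $\sigma>0$ and $r>0$. We call an estimator *rate adaptive* on a set of smoothness indices if, for each $\beta$ in this set,
$$\mathcal R_n(\tilde S_n,W_{\beta,r})\le n^{-2\beta/(2\beta+1)+o(1)}.$$

**Theorem 5** (i) *Let $1/2<\beta_1<\beta_2<\infty$. A rate adaptive estimator on $[\beta_1,\beta_2]$ exists if and only if*
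$$a\ge\max\Big(\frac{2\beta_2-2\beta_1+1}{2\beta_2},\ \frac{4\beta_2-2\beta_1+1}{2\beta_1(2\beta_2+1)}\Big). \tag{21}$$

(ii) *Let $\beta_0>1/2$. A rate adaptive estimator on $[\beta_0,\infty)$ exists if and only if $a\ge\max(1,1/\beta_0)$. In that case $S^*$ with $d=1$ attains the exact minimax constant on every $W_{\beta,r}$ with $\beta\ge\beta_0$.*

*Both conditions remain necessary if $\mathcal Q_n$ is reduced to the single law of $\sigma\xi$, where $\xi$ is the process of Theorem 4.*

*Proof* Put $f=1/(2\beta_2+1)$. Since $G$ is affine, the set $\mathcal X$ for $\beta=\beta_1$ is empty exactly when
$$G(f)\le f\quad\text{and}\quad G\Big(\frac1{2\beta_1+1}\Big)=\frac{2-2a\beta_1}{2\beta_1+1}\le f.$$
These two inequalities are equivalent to (21).

The set $\mathcal X$ shrinks as $\beta$ increases. Under (21) it is therefore empty for all $\beta\in[\beta_1,\beta_2]$, and Theorem 3 gives a rate adaptive estimator.

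Conversely, since $0\in W_{\beta_2,r}$, a rate adaptive estimator has risk at most $n^{f-1+o(1)}$ at $S=0$. If (21) fails, then $x_*(a,f,\beta_1)<1/(2\beta_1+1)$. Theorem 4, applied to the observations divided by $\sigma$, then contradicts rate adaptivity at $\beta_1$.

In (ii), sufficiency is Theorem 2. Necessity follows from (21) with $\beta_1=\beta_0$ and $\beta_2\to\infty$. □

The same thresholds hold for the classes $\Theta_{\beta,r}$, because the upper bounds on the rates were proved for these larger classes.

*Remark 4* For $a=0$, the condition $\mathcal H_2$) is void and $x_*=\min(f,1/(2\beta+1))$. The optimal rates are then $n^{f-1}+n^{-2\beta f}$, which are those of least squares on the fixed model $\mathcal D_{\lceil n^f\rceil}$. Thus, for errors known only to be uncorrelated, selecting the model from the data brings no gain in the exponents of the maximal risks.

*Remark 5* The transition is abrupt. For $a=1$ and $1/2<\beta<1$, we have $x_*=f/(2-2\beta)$ for small $f$, and this tends to zero with $f$. Hence an estimator that is rate adaptive on $[1,\infty)$ has no polynomial rate of convergence on any $W_{\beta,r}$ with $1/2<\beta<1$.

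## 7 Conclusions

Under a bound on the covariance, the minimax risk for known smoothness does not depend on the mixing exponent. The possibility of adaptation does, and (2) is the exact condition. At and above this threshold, adaptation costs nothing asymptotically, not even a constant factor, and two moments suffice. Below it, the estimators $S^*$ indexed by $f$ give the optimal trade-offs between rate exponents.

The lower bounds concern the mean squared error and are produced by rare events. We have not optimized the powers of $\log n$ in Theorem 1, and we make no claim about the performance of the procedure for moderate sample sizes.

## 8 Appendix

### 8.1 Least squares on segment means

**Lemma 1** *The operators $T_j$ and $\tilde T_j$ are well defined, equal the identity on $\mathcal D_{k_j}$, and satisfy (3).*

*Proof* We omit the index $j$. Let $t\in\mathcal D_k$. The basis $(\phi_l)$ diagonalizes the quadratic form of cyclic differences, with eigenvalues $4\sin^2(\pi\lfloor l/2\rfloor/n)$. Hence
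$$\sum_{i<n}(t_{i+1}-t_i)^2\le(\pi k/n)^2|t|^2.$$
Let $t^\circ$ be constant on each cell, with a value between the minimum and the maximum of $t$ on that cell. Cells have length at most $2n/(hk)$. Applying the Cauchy–Schwarz inequality in each cell gives
$$|t-t^\circ|^2\le\Big(\frac{2n}{hk}\Big)^2\sum_{i<n}(t_{i+1}-t_i)^2\le\Big(\frac{2\pi}h\Big)^2|t|^2.$$

First let $t^\circ$ consist of the training means. Then $|t^\circ-\Pi t|^2\le3h^{-2}|t^\circ|^2$. Since $h\ge20$, we obtain $\|(I-\Pi)P\|\le10/h\le1/2$. Thus $P\Pi P\ge\frac34I$ on $\mathcal D_k$, so $T$ is well defined and $TP=P$. The identity
$$T-P=-(P\Pi P)^{-1}P(I-\Pi)(I-P)$$
gives $\|T-P\|\le14/h$.

Next let $t^\circ$ consist of the validation means. Then $|\tilde\Pi t|^2\ge|t^\circ|^2/(2h^2)\ge|t|^2/(9h^2)$. Thus $\tilde T$ is well defined and $\tilde TP=P$. Finally, $\tilde T\tilde T'=(P\tilde\Pi P)^{-1}$ on $\mathcal D_k$, whence $\|\tilde T\|\le3h$. □

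### 8.2 Quadratic forms in strongly mixing variables

For variables with few values, strong mixing controls total variation (see Bradley 1983). We apply this observation to binary digits. Below, $\|\cdot\|_F$ denotes the Frobenius norm.

**Lemma 2** *Let $z=(z_1,\dots,z_N)'$, $N\le n$, be centered. Suppose that $\mathbf Ez_l^2\le\sigma^2$ and $\alpha(\sigma(z_1,\dots,z_{l-1}),\sigma(z_l))\le\alpha$ for all $l$. Then there is an event $\Omega$ with $\mathbf P(\Omega^c)\le Ch^2N\alpha+n^{-3}$ such that, for every matrix $M$ with zero diagonal,*
$$\mathbf E\,\mathbf 1_\Omega\,(z'Mz)^2\le Ch^4\sigma^4\|M\|_F^2.$$

*Proof* By scaling, assume that $\sigma=1$. Let $D_s(y)\in\{0,\pm2^s\}$ be the term of order $2^s$ in the binary expansion of $|y|$, multiplied by the sign of $y$. Put
$$z_l^{(s)}=D_s(z_l)-\mathbf ED_s(z_l),\qquad \bar z=\sum_{|s|\le2h}z^{(s)}.$$
Since $|D_s(y)|\le|y|$, each $z_l^{(s)}$ has variance at most one.

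The remainder $R(y)=y-\sum_{|s|\le2h}D_s(y)$ satisfies $|R(y)|\le n^{-2}+|y|\mathbf 1_{\{|y|\ge n^2\}}$, so $\mathbf E|R(z_l)|\le2n^{-2}$. Also $z_l-\bar z_l=R(z_l)-\mathbf ER(z_l)$. The event $\Omega_*=\{\max_l|z_l|<n^2\}$ has probability at least $1-n^{-3}$, and on it $|z-\bar z|\le3n^{-3/2}$. Since $\mathbf E|z|^2\le n$,
$$\mathbf E\,\mathbf 1_{\Omega_*}(z'Mz-\bar z'M\bar z)^2\le C\|M\|_F^2. \tag{22}$$

Fix $s$ and $t$, and let $v_l=(z_l^{(s)},z_l^{(t)})$. This variable takes at most nine values. Any set of values of $(v_1,\dots,v_l)$ is thus a disjoint union of at most nine products of a set of values of $(v_1,\dots,v_{l-1})$ with one value of $v_l$. Making $v_l$ independent of its predecessors therefore changes the law of $(v_1,\dots,v_l)$ by at most $9\alpha$ in total variation. By induction, the law $\mu$ of $v=(v_1,\dots,v_N)$ is within $9N\alpha$ of the product $\mu^\circ$ of its marginals.

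Let $\mathcal B=\{y:\mu(y)>2\mu^\circ(y)\}$ and $\Omega_{st}=\{v\notin\mathcal B\}$. Then
$$\mathbf P(\Omega_{st}^c)=\mu(\mathcal B)\le2\big(\mu(\mathcal B)-\mu^\circ(\mathcal B)\big)\le18N\alpha.$$
Under $\mu^\circ$, the variables $M_{lm}z_l^{(s)}z_m^{(t)}+M_{ml}z_m^{(s)}z_l^{(t)}$, $l<m$, are orthogonal, and their second moments are at most $2(M_{lm}^2+M_{ml}^2)$. Since $\mu\le2\mu^\circ$ outside $\mathcal B$,
$$\mathbf E\,\mathbf 1_{\Omega_{st}}\big(z^{(s)},Mz^{(t)}\big)^2\le4\|M\|_F^2.$$
Let $\Omega$ be the intersection of $\Omega_*$ and the $(4h+1)^2$ events $\Omega_{st}$. Minkowski's inequality and (22) complete the proof. □

### 8.3 The validation term

**Lemma 3** *Under $\mathcal H_1$)–$\mathcal H_2$), for each $1\le j\le J$ there is an event $\Omega_j$ satisfying (10).*

*Proof* We again omit the index $j$, and put $\zeta=T\xi$ and $\tilde\zeta=\tilde T\xi$.

Suppose first that $\xi$ is spherically symmetric. Condition on its coordinates outside the validation segments. This fixes $X$. The conditional second moment matrix of the validation coordinates is $\vartheta I$, where $\vartheta$ is random and $\mathbf E\vartheta\le\sigma^2$. The vector $\tilde T'X_B$ is supported on these coordinates and has norm at most $3h|X_B|$. Each term of (8) therefore has expectation at most $9h^2\sigma^2$, and we may take $\Omega_j$ to be the whole space.

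In the mixing case, let $z_1,\dots,z_N$ be the inner products of $\xi$ with the normalized indicators of all the segments, in their natural order. Since $g\ge n/(2h^3k)$, we have $N\le4hk$. The segments are separated by gaps of length $g$, so Lemma 2 applies with
$$\alpha=Ag^{-a}\le4Ah^6(k/n)^a.$$
Its event $\Omega$ satisfies the first inequality of (10).

We have $T=T\Pi$ and $\tilde T=\tilde T\tilde\Pi$. For any fixed matrix $U$, it follows that $\zeta'U\tilde\zeta=z'Mz$, where $M$ has zero diagonal and $\|M\|_F=\|T'U\tilde T\|_F\le6h\|U\|_F$. Hence
$$\mathbf E\,\mathbf 1_\Omega(\zeta'U\tilde\zeta)^2\le Ch^6\sigma^4\|U\|_F^2. \tag{23}$$

Write $X_B=cu+\zeta_B$, where $c=|(TS)_B|$ and $u$ is a deterministic unit vector. Since $c^2\le2|X_B|^2+2|\zeta_B|^2$,
$$\frac{(X_B,\tilde\zeta)^2}{|X_B|^2+\#B/h}\le4(u,\tilde\zeta)^2+\frac h{\#B}\Big(4\sum_{l\in B}(\phi_l,\zeta)^2(u,\tilde\zeta)^2+2(\zeta_B,\tilde\zeta)^2\Big).$$
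The first term has expectation at most $36h^2\sigma^2$. For the others, use (23) with $U=\phi_lu'$ and with $U=\sum_{l\in B}\phi_l\phi_l'$. Their total expectation on $\Omega$ is at most $Ch^7\sigma^4$. Summing over at most $2h^2$ blocks gives the second inequality of (10). □

### 8.4 A property of the Fourier coefficients

**Lemma 4** *If $S\in\Theta_{\beta,r}$ with $\beta>1/2$, then for $1\le l\le n$,*
$$\Big\|\sum_{k\ge l}s_ke_k\Big\|_n^2\le C_\beta r^2l^{-2\beta}.$$

*Proof* A sum $\sum_{k<K}c_ke_k$ involves at most $1+K/n$ complex frequencies in each residue class modulo $n$. By the discrete Parseval identity and the Cauchy–Schwarz inequality, its squared norm $\|\cdot\|_n^2$ is at most $(1+K/n)\sum_kc_k^2$.

The part of the series with $2^ml\le k<2^{m+1}l$ therefore has norm at most $(1+2^{m+1})^{1/2}\,r\,(2^ml)^{-\beta}$. These bounds are summable over $m\ge0$ because $\beta>1/2$. □

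## References

1. Asin, N., Johannes, J. (2016). Adaptive non-parametric estimation in the presence of dependence. arXiv:1602.00531
2. Baraud, Y., Comte, F., Viennet, G. (2001). Adaptive estimation in autoregression or β-mixing regression via model selection. *The Annals of Statistics*, *29*, 839–875
3. Barron, A., Birgé, L., Massart, P. (1999). Risk bounds for model selection via penalization. *Probability Theory and Related Fields*, *113*, 301–413
4. Bradley, R. C. (1983). Approximation theorems for strongly mixing random variables. *Michigan Mathematical Journal*, *30*, 69–81
5. Brown, L. D., Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *The Annals of Statistics*, *24*, 2524–2535
6. Caron, E., Dedecker, J., Michel, B. (2021). Gaussian linear model selection in a dependent context. arXiv:2005.01058
7. Caron Parte, E., Dedecker, J., Michel, B. (2026). Choosing the penalty in nonparametric regression: short and long-range dependence. arXiv:2609.29231
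8. Cavalier, L., Tsybakov, A. B. (2001). Penalized blockwise Stein's method, monotone oracles and sharp adaptive estimation. *Mathematical Methods of Statistics*, *10*, 247–282
9. Chu, C.-K., Marron, J. S. (1991). Comparison of two bandwidth selectors with dependent errors. *The Annals of Statistics*, *19*, 1906–1918
10. Efroimovich, S. Yu., Pinsker, M. S. (1984). Learning algorithm for nonparametric filtering. *Automation and Remote Control*, *45*, 1434–1440
11. Fourdrinier, D., Pergamenshchikov, S. (2007). Improved model selection method for a regression function with dependent noise. *Annals of the Institute of Statistical Mathematics*, *59*, 435–464
12. Konev, V., Pergamenshchikov, S. (2012). Efficient robust nonparametric estimation in a semimartingale regression model. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, *48*, 1217–1244
13. Lepskii, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and its Applications*, *35*, 454–466
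14. Lerasle, M. (2011). Optimal model selection for density estimation of stationary data under various mixing conditions. *The Annals of Statistics*, *39*, 1852–1877
15. Nemirovski, A. (2000). Topics in non-parametric statistics. *Lecture Notes in Mathematics*, *1738*, 85–277. Berlin: Springer
16. Pchelintsev, E., Pchelintsev, V., Pergamenshchikov, S. (2017). Improved robust model selection methods for the Lévy nonparametric regression in continuous time. arXiv:1710.03111
17. Pinsker, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems of Information Transmission*, *16*, 120–133
18. Ron, A., Shen, Z. (1997). Affine systems in $L_2(\mathbb R^d)$: the analysis of the analysis operator. *Journal of Functional Analysis*, *148*, 408–447
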